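# ON THE EXACTNESS OF MULTIPLIER MERIT FUNCTIONS THAT IGNORE STRICTLY SATISFIED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region algorithm of El-Alem and El-Sobky tests its steps with an augmented Lagrangian whose multipliers are least-squares estimates supported on the violated or binding constraints. We ask whether this merit function is exact. At a regular solution with strict complementarity and second-order sufficiency, it is locally exact if and only if the equality gradients are orthogonal to the active inequality gradients and the inverse Gram matrix of the latter has no positive off-diagonal entry.

We then build another discontinuous merit function from the same information. Suppose that the points whose constraint violation is at most a given level form a bounded set of regular points. On this set, for suitable parameters, the new function has precisely the local minimizers of the program. It also accepts gradient steps with a small fixed step size, even when they cross constraints omitted from the model. The resulting algorithm selects constraints by their signs alone and, started in this set, finds an $\varepsilon$-KKT point of a nonconvex program in $O(\varepsilon^{-2})$ iterations. It converges quadratically if a limit point satisfies the strong second-order sufficient condition.

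**Key Words:** Nonlinear programming, exact penalty function, active set, least-squares multipliers, Stieltjes matrix, complexity, quadratic convergence.

**AMS subject classifications.** 65K05, 90C30, 90C55.

## 1. Introduction.

We study merit functions for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

where $f:\Re^n\to\Re$, $h:\Re^n\to\Re^m$, and $g:\Re^n\to\Re^p$ are smooth. Write $c=(h,g)$, let $E$ index the equalities, and let $l(x,y)=f(x)+y^Tc(x)$ be the Lagrangian. The equalities and the violated or binding inequalities at $x$ are indexed by

$$I(x)=E\cup\{i\notin E: c_i(x)\ge0\}.$$

Let $W(x)$ be the 0-1 diagonal matrix of this set, as in Dennis, El-Alem, and Williamson (1999)[5]. Then $v(x)=W(x)c(x)$ is the vector of constraint violations. For $V\supseteq E$, put

$$Y_V=\{y: y_i=0 \text{ for } i\notin V,\ \ y_i\ge0\text{ for } i\notin E\},\qquad Y(x)=Y_{I(x)}.$$

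A point $x$, feasible or not, is *regular* if the gradients $\nabla c_i(x)$, $i\in I(x)$, are linearly independent.

El-Alem and El-Sobky (1997)[7] proposed a trust-region algorithm whose model contains only the constraints in $I(x)$. One of their aims was to avoid the short steps that nearby bounds can force on an interior-point method. With their least-squares multipliers substituted, their merit function is

$$\Phi(x)=l(x,\hat y(x))+\frac\rho2\|v(x)\|^2,\qquad \hat y(x)=\arg\min_{y\in Y(x)}\|\nabla_xl(x,y)\|. \tag{1.2}$$

They give $h$ and $g$ separate penalty parameters. The function is monotone in both, so one parameter suffices for our purposes.

Is a solution of (1.1) a local minimizer of $\Phi$ when $\rho$ is large? This property is called local exactness, and it does not seem to have been examined for (1.2).

Without inequalities, $\Phi$ is the exact penalty function of Fletcher (1970)[9]. Exact extensions to inequalities were given by Fletcher (1973)[10], Glad and Polak (1979)[11], Andreani, Fukuda, and Silva (2013)[1], and Estrin, Friedlander, Orban, and Saunders (2019)[8]. In all of these, strictly satisfied constraints influence the multipliers.

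We show that, at a nondegenerate solution, the answer for $\Phi$ depends only on the angles between the active gradients (Theorem 4.1). It is negative as soon as one equality gradient fails to be orthogonal to one active inequality gradient.

This raises the question of what should replace $\Phi$. We propose

$$\Psi(x)=\min_{y\in Y(x)}P(x,y),\qquad P(x,y)=l(x,y)+\frac\eta2\|\nabla_xl(x,y)\|^2+\frac\rho2\|v(x)\|^2. \tag{1.3}$$

Penalizing the gradient of the Lagrangian is an idea of Di Pillo and Grippo (1979)[6]. For equality constraints, eliminating the multiplier by minimization is discussed by Bertsekas (1982)[3]. The new element is the cone $Y(x)$. It grows when a constraint becomes violated, so $\Psi$ can jump downward at that moment. We prove that this gain offsets the penalty on the new violation (Lemma 7.1). Under the boundedness and regularity assumptions of Section 3, $\Psi$ is exact (Theorem 6.1) and yields an $O(\varepsilon^{-2})$ algorithm (Theorem 8.1). The algorithm is quadratically convergent under the strong second-order condition (Theorem 8.3).

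The closest algorithmic work is that of Muehlebach and Jordan (2022)[14], whose gradient step we use. They proved convergence with a constant step size for a strongly convex objective and a convex feasible set. Their analysis uses a dual function, in which $l$ minus a multiple of $\|\nabla_xl\|^2$ is maximized over $Y(x)$. Zhang, He, and Muehlebach (2024)[17] and Zhou, Chen, Ma, and Yang (2025)[18] obtained rates for convex and monotone problems. For nonconvex problems, Muehlebach and Jordan (2023)[15] proved convergence of a momentum variant with diminishing steps. We know of no earlier rate for the constant-step method with a nonconvex objective. Corollary 8.2 gives one for convex inequalities, although for nonlinear constraints our regularity assumption is stronger than the Mangasarian–Fromovitz condition.

The order $\varepsilon^{-2}$ is known for methods that linearize all constraints, when their penalty parameters stay bounded; see Cartis, Gould, and Toint (2011)[4]. Quadratic penalty methods do ignore satisfied constraints, and their iterations are cheaper than ours. For such a method, Lin, Ma, and Xu (2022)[12] obtained, up to logarithms, the order $\varepsilon^{-5/2}$ for convex constraints and $\varepsilon^{-3}$ for nonconvex constraints under a nonsingularity condition.

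Section 2 describes the algorithm, and Section 3 lists the assumptions. Section 4 answers the question about $\Phi$. Sections 5–7 establish the properties of $\Psi$, and Section 8 derives the convergence results. Section 9 concludes.

We write $a_i=\nabla c_i$ and let $A$ be the matrix with these columns. An index set used as a subscript selects components or columns. The argument $x$ is dropped when it is clear, and norms are Euclidean.

## 2. Algorithm Outline.

Each iteration tries a Newton step and then, if necessary, a gradient step. Both involve only the constraints in $I(x)$.

### 2.1. Computing the Trial Steps.

At a regular point $x$, define

$$y(x)=\arg\min_{y\in Y(x)}\Big\{\tfrac12\|\nabla_xl(x,y)\|^2-y^Tc(x)\Big\},\qquad u(x)=\nabla_xl(x,y(x)). \tag{2.1}$$

The optimality conditions for (2.1) are

$$a_i^Tu\ge c_i\ \text{ for } i\in I(x),\quad\text{with equality if } i\in E\text{ or } y_i(x)>0. \tag{2.2}$$

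They imply $\|v\|\le\|A\|\|u\|$. It follows that $u(x)=0$ if and only if $x$ is a KKT point.

The *gradient step* is $s^G=-\tau u(x)$. This is the step of [14] with the parameter $\alpha$ of that paper equal to one. Other values of $\alpha$ correspond to rescaling $f$.

The *Newton step* $s^N$ is defined by

$$\begin{pmatrix}\nabla_x^2l(x,y(x))&A_{I(x)}\\ A_{I(x)}^T&0\end{pmatrix}\begin{pmatrix}s^N\\ \lambda\end{pmatrix}=-\begin{pmatrix}\nabla f\\ c_{I(x)}\end{pmatrix}. \tag{2.3}$$

A step $s$ gives the trial point $T(x,s)=x+s+z$, where $z$ is the least-norm solution of

$$a_i(x)^Tz=\|s\|^2-\big[c_i(x+s)-c_i(x)-a_i(x)^Ts\big],\qquad i\in I(x). \tag{2.4}$$

This is a second-order correction, as in Mayne and Polak (1982)[13]. Panier and Tits (1987)[16] bias such a correction inward to preserve feasibility. We bias it outward, so that curvature does not remove from $I(x)$ a constraint that carries a multiplier.

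### 2.2. Testing the Steps and Updating the Parameters.

One parameter $\eta\in(0,1]$ determines the other two through

$$\tau=\eta^4,\qquad\rho=\eta^{-6}. \tag{2.5}$$

Given $\bar v>0$, let $\Omega=\{x:\|v(x)\|\le\bar v\}$. A trial point is accepted if it lies in $\Omega$ and reduces $\Psi$ by a fraction of $\tau\|u\|^2$. If neither trial point is accepted, $\eta$ is halved.

### 2.3. Main Algorithm.

ALGORITHM 2.1.

*Step 0. (Initialization)* Choose $\bar v>0$, $x_0\in\Omega$, and $\varepsilon\ge0$. Set $\eta=1$ and $k=0$.

*Step 1. (Stopping test)* Compute $y_k=y(x_k)$ and $u_k=u(x_k)$. If $\|u_k\|\le\varepsilon$, stop.

*Step 2. (Newton step)* If the matrix in (2.3) is singular, go to Step 3. Let $x_+=T(x_k,s^N)$. If $x_+\in\Omega$ and $\Psi(x_+)\le\Psi(x_k)-\frac\tau4\|u_k\|^2$, go to Step 5.

*Step 3. (Gradient step)* Let $x_+=T(x_k,s^G)$. If $x_+\in\Omega$ and $\Psi(x_+)\le\Psi(x_k)-\frac\tau2\|u_k\|^2$, go to Step 5.

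*Step 4. (Parameter update)* Halve $\eta$, update $\tau$ and $\rho$ by (2.5), and let $x_+=x_k$.

*Step 5.* Set $x_{k+1}=x_+$, increase $k$ by one, and return to Step 1.

## 3. Assumptions.

We use the following hypotheses.

**$A_1$.** The functions $f$ and $c$ have locally Lipschitz second derivatives on $\Re^n$.

**$A_2$.** The set $\Omega$ is nonempty and bounded.

**$A_3$.** Every point of $\Omega$ is regular.

Since $I(x')\subseteq I(x)$ for $x'$ near $x$, the regular points form an open set. Thus, if $\Omega$ is bounded for some $\bar v$ and all feasible points are regular, $A_3$ holds for all small $\bar v$. By compactness, $A_1$–$A_3$ give a constant $\sigma>0$ such that

$$\|A(x)y\|\ge\sigma\|y\|\quad\text{for all } x\in\Omega\text{ and all } y\text{ supported in } I(x). \tag{3.1}$$

Let $x_*$ be a regular KKT point with multiplier $y_*$. Put $I_*=I(x_*)$ and $I_+=E\cup\{i\notin E:(y_*)_i>0\}$. The *strong second-order condition* requires $\nabla_x^2l(x_*,y_*)$ to be positive definite on the null space of $A_{I_+}(x_*)^T$. *Strict complementarity* means $I_+=I_*$. In that case the strong condition is the usual second-order sufficient condition.

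## 4. Exactness of the Least-Squares Merit Function.

Let $x_*$ be a regular KKT point and let $J=I_*\setminus E$. Note that $\Phi(x_*)=f(x_*)$. The condition that decides exactness is

$$A_E^TA_J=0\quad\text{and}\quad (A_J^TA_J)^{-1}\text{ has no positive off-diagonal entry}, \tag{4.1}$$

with the gradients evaluated at $x_*$. The second part says that the inverse is a Stieltjes matrix. For two active inequalities, it means that their gradients form an angle of at most $\pi/2$.

For $E\subseteq V\subseteq I_*$ and $x$ near $x_*$, let $y^V(x)$ minimize $\|\nabla_xl(x,y)\|$ over $Y_V$. Put $d^V=y^V(x_*)-y_*$. Let $w^V$ be the projection of $-d^V$ onto $Y_V$, and set $\gamma=\max_V\|w^V\|$.

THEOREM 4.1. *Assume $A_1$. Let $x_*$ be a regular KKT point that satisfies strict complementarity and the second-order sufficient condition. Then $\gamma=0$ if and only if (4.1) holds. Moreover, there are a ball $B$ centered at $x_*$ and a constant $\bar\rho$ with the following properties.*

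*1) If (4.1) holds, then $x_*$ is the unique minimizer of $\Phi$ on $B$ for every $\rho\ge\bar\rho$.*

*2) If (4.1) fails, then $x_*$ is not a local minimizer of $\Phi$ for any $\rho$, and*

$$\inf_B\Phi=f(x_*)-\frac{\gamma^2}{2\rho}+O(\rho^{-2})\qquad\text{as }\rho\to\infty.$$

*3) For $\rho\ge\bar\rho$, the residual $\|\nabla_xl(x,\hat y(x))\|$ is bounded away from zero on $\{x\in B:\Phi(x)<f(x_*)\}$, uniformly in $\rho$.*

*Proof.* By the definition of $w^V$, we have $\gamma=0$ if and only if, for every $V$,

$$d^V_i=0\ \text{ for } i\in E,\qquad d_i^V\ge0\ \text{ for } i\in V\cap J. \tag{4.2}$$

Let $G=A_{I_*}^TA_{I_*}$ at $x_*$ and let $Q=G^{-1}$. Condition (4.1) says that $Q_{EJ}=0$ and that $Q_{ij}\le0$ for distinct $i,j\in J$.

For $V=I_*$ we have $d^V=0$. Otherwise, let $U=I_*\setminus V$. Since $\nabla f(x_*)=-A(x_*)y_*$, the least-squares multiplier $\tilde y$ supported in $V$, computed without sign restrictions, satisfies

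$$\tilde y_V-(y_*)_V=G_{VV}^{-1}G_{VU}(y_*)_U=-Q_{VU}Q_{UU}^{-1}(y_*)_U. \tag{4.3}$$

The second equality follows from $G_{VV}Q_{VU}+G_{VU}Q_{UU}=0$.

Suppose that (4.1) holds. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [2], so $Q_{UU}^{-1}\ge0$. Hence the vector (4.3) vanishes on $E$ and is nonnegative on $V\cap J$. Therefore $\tilde y\in Y_V$, so $\tilde y=y^V(x_*)$, and (4.2) follows.

Conversely, suppose that (4.2) holds, and take $U=\{j\}$ with $j\in J$. Then $y^V_i(x_*)\ge(y_*)_i>0$ on $V\cap J$. The sign restrictions are thus inactive, and $y^V(x_*)=\tilde y$. By (4.3), $d_i^V=-Q_{ij}(y_*)_j/Q_{jj}$ for $i\in V$. Now (4.2) gives (4.1).

We next expand $\Phi$. Let $e=x-x_*$ be small and let $V=I(x)\subseteq I_*$. The vector $y^V(x)$ minimizes, over a fixed cone, a uniformly strongly convex quadratic whose coefficients are Lipschitz in $x$. Hence $y^V(x)=y^V(x_*)+O(\|e\|)$, and

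$$\Phi(x)=l(x,y_*)+(d^V)^Tv+\sum_{j\in J\setminus V}(y_*)_j|c_j|+\frac\rho2\|v\|^2+O(\|e\|\|v\|). \tag{4.4}$$

The remainder does not depend on $\rho$.

By the second-order condition, there are $\beta,\rho_0>0$ such that

$$l(x,y_*)+\frac{\rho_0}2\|c_{I_*}(x)\|^2\ge f(x_*)+\beta\|e\|^2$$

near $x_*$. This is the classical growth property of the augmented Lagrangian [3]. Strict complementarity gives $(y_*)_j|c_j|\ge\frac{\rho_0}2c_j^2$ for $j\in J$ and $x$ near $x_*$. Also, $(d^V)^Tv\ge-\|w^V\|\|v\|$, because $v\in Y_V$. Applying Young's inequality to the remainder in (4.4), we find $B$ and $\bar\rho$ such that

$$\Phi(x)\ge f(x_*)+\frac\beta2\|e\|^2-\|w^{I(x)}\|\|v\|+\frac{\rho-\bar\rho}2\|v\|^2,\qquad x\in B. \tag{4.5}$$

This proves 1). It also gives $\inf_B\Phi\ge f(x_*)-\gamma^2/(2(\rho-\bar\rho))$ for $\rho>\bar\rho$.

Now let $\gamma>0$, and choose $V$ with $\|w^V\|=\gamma$. By regularity, for small $t>0$ there is a point $x(t)=x_*+O(t)$ with $c_i=tw_i^V$ for $i\in V$ and $c_j=-t^2$ for $j\in J\setminus V$. Then $I(x(t))=V$. Since $(d^V)^Tw^V=-\gamma^2$, Equation (4.4) becomes

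$$\Phi(x(t))=f(x_*)-\gamma^2t+\frac\rho2\gamma^2t^2+O(t^2),$$

with a remainder independent of $\rho$. Letting $t\to0$ shows that $x_*$ is not a local minimizer. Taking $t=1/\rho$ completes the proof of 2).

Finally, let $\rho\ge\bar\rho$, $x\in B$, and $\Phi(x)<f(x_*)$. By (4.5), $d^V\ne0$ for $V=I(x)$. We have $\nabla_xl(x,\hat y(x))=A(x_*)d^V+O(\|e\|)$, and $A(x_*)d^V\neq0$ by regularity. There are finitely many sets $V$, so 3) holds if $B$ is small enough. □

Part 3) has a direct algorithmic meaning. Once a descent method for $\Phi$, with fixed $\rho\ge\bar\rho$, has reached a value below $f(x_*)$, it cannot pass a tight stationarity test anywhere in $B$. The defect also affects the algorithm of [7] itself.

EXAMPLE 4.2. Minimize $-x_2$ subject to $x_3=0$, $x_1\le0$, and $x_2-x_1\le0$. The origin satisfies the hypotheses of Theorem 4.1, and (4.1) fails.

Start Algorithm 2.1 of [7] at $(t,t/2,0)$, where $0<t<1$. Use the exact Hessian, the prescribed initial value $\rho=1$, and any radius $\delta\ge2t$. The initial multipliers vanish. The trial step minimizes $-s_2+\frac12(t+s_1)^2$ subject to $s_3=0$ and $\|s\|\le\delta$, so $-t<s_1<0$ and $s_2>t$. Both inequalities are violated at the trial point, and their new multipliers are $(1,1)$. The predicted reduction, given by (2.4) of [7], is

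$$s_2+\tfrac12\big[t^2-(t+s_1)^2\big]-\big(\tfrac t2+s_2\big)\le\tfrac12(t^2-t)<0.$$

The algorithm tries to restore positivity by increasing the penalty on $h$. Since $h=0$ at both points, no increase helps, and its update formula divides by zero.

A different continuous multiplier estimate would not restore exactness. Minimize $-x_2$ subject to $x_1=0$ and $x_2+bx_1\le0$. Suppose that, where the inequality is strict, the equality multiplier is a function $\lambda(x)$ that is continuous on $\Re^2$ and determined by $f$ and $h$ alone. At $(t,-bt-t^2)$, the merit function equals $(b+\lambda(0))t+o(t)$. It is therefore exact for at most one value of $b$.

## 5. Technical Lemmas.

In Sections 5–7, the constants in $O(\cdot)$ are independent of $x\in\Omega$, $\eta\in(0,1]$, and $\rho$. The first lemma compares $y(x)$ with the minimizer in (1.3).

LEMMA 5.1. *Assume $A_1$–$A_3$. Then $y(x)$ and $u(x)$ are bounded on $\Omega$. For $x\in\Omega$ and $0<\eta\le1$, the minimizer $y'$ in (1.3) satisfies $\|y'-y(x)\|\le4\|v\|/(\eta\sigma^2)$, and*

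$$P(x,y(x))-\frac{2\|v\|^2}{\eta\sigma^2}\le\Psi(x)\le P(x,y(x)). \tag{5.1}$$

*Proof.* Let $y=y(x)$. Comparison with the zero vector in (2.1) gives $\frac12\|Ay\|^2\le y^T(v-A^T\nabla f)$. By (3.1), $y$ is bounded, and so is $u$.

Let $\Delta=y'-y$. The optimality of $y$ gives $\Delta^T(A^Tu-c)\ge0$, and $\Delta^Tc=\Delta^Tv$. Hence

$$0\ge P(x,y')-P(x,y)\ge(1+\eta)\Delta^Tv+\frac\eta2\|A\Delta\|^2\ge-2\|v\|\|\Delta\|+\frac{\eta\sigma^2}2\|\Delta\|^2. \tag{5.2}$$

This bounds $\|\Delta\|$. Minimizing the last expression over $\|\Delta\|$ gives (5.1). □

By Lemma 5.1, there is $L>0$ such that $\|\nabla_x^2l(\xi,y(x))\|\le L$ for all $x\in\Omega$ and all $\xi$ in the convex hull of $\Omega$.

We shall use the following consequence of the implicit function theorem. If $x$ is regular and $d\in\Re^n$, there is a $C^1$ curve such that, for small $t$,

$$x(0)=x,\qquad x'(0)=d,\qquad c_i(x(t))=c_i(x)+t\,a_i(x)^Td\quad\text{for } i\in I(x). \tag{5.3}$$

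For $x\in\Omega$, let $q(x)$ be the least-norm solution of $A_{I(x)}^Tq=-c_{I(x)}$. By (3.1), $\|q\|\le\|v\|/\sigma$.

The second lemma is an error bound in which no constraint of $I(x)$ is released. Its proof is the usual variational argument.

LEMMA 5.2. *Assume $A_1$–$A_3$. For every $x\in\Omega$ there is a feasible point $\bar x$ with $c_{I(x)}(\bar x)=0$ and $\|\bar x-x\|\le2\|v(x)\|/\sigma$.*

*Proof.* Let $\bar x$ minimize $\|v(\xi)\|+\frac\sigma2\|\xi-x\|$ over the closed set $\{\xi:I(\xi)\supseteq I(x)\}$. Comparison with $\xi=x$ gives the distance bound and shows that $\bar x\in\Omega$.

Follow the curve (5.3) from $\bar x$ in the direction $q(\bar x)$. For small $t>0$, the index set is unchanged and $v$ is multiplied by $1-t$. The objective therefore changes by at most $-\frac t2\|v(\bar x)\|+o(t)$. Hence $v(\bar x)=0$. Since $I(\bar x)\supseteq I(x)$, we also have $c_{I(x)}(\bar x)=0$. □

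The third lemma describes the correction.

LEMMA 5.3. *Assume $A_1$–$A_3$. There are $K_1,\delta_0>0$ such that, for $x\in\Omega$ and $\|s\|\le\delta_0$,*

$$\|T(x,s)-x-s\|\le K_1\|s\|^2,\qquad c_i(T(x,s))\ge c_i(x)+a_i(x)^Ts\quad\text{for } i\in I(x).$$

*Proof.* The right-hand side of (2.4) is $O(\|s\|^2)$, so $z=O(\|s\|^2)$ by (3.1). For $i\in I(x)$,

$$c_i(x+s+z)=c_i(x+s)+a_i(x)^Tz+O(\|s\|^3)=c_i(x)+a_i(x)^Ts+\|s\|^2+O(\|s\|^3).$$

The result follows for small $\delta_0$. □

## 6. Exactness of the New Merit Function.

The next theorem needs no angle condition, strict complementarity, or second-order condition.

THEOREM 6.1. *Assume $A_1$–$A_3$. There is $K_2>0$ such that, if $0<\eta\le\min\{1,1/(4L)\}$ and $\eta\rho\ge K_2$, the local minimizers of $\Psi$ on $\Omega$ are precisely the local solutions of (1.1). The same holds for global minimizers, and $\Psi=f$ at all these points.*

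*Proof.* At a feasible point, $y^Tc=0$ for all $y\in Y(x)$. Thus $\Psi\ge f$ at feasible points, with equality at KKT points. By $A_3$, every local solution is a KKT point.

Let $x\in\Omega$ and $y=y(x)$, and take $\bar x$ from Lemma 5.2. Then

$$f(\bar x)=l(\bar x,y)\le l(x,y)+\frac\eta2\|u\|^2+\frac12\Big(\frac1\eta+L\Big)\|\bar x-x\|^2.$$

Combining this with (5.1) and $\eta L\le\frac14$, we obtain

$$\Psi(x)\ge f(\bar x)+\frac12\Big(\rho-\frac9{\eta\sigma^2}\Big)\|v(x)\|^2. \tag{6.1}$$

Take $K_2>9/\sigma^2$. The statement about global minimizers follows from (6.1). If $x$ tends to a local solution, then so does $\bar x$. Hence (6.1) also shows that every local solution is a local minimizer of $\Psi$.

Conversely, let $x$ be a local minimizer of $\Psi$ on $\Omega$. We first show that it is a KKT point. Let $y'$ attain the minimum in (1.3), and put $u'=\nabla_xl(x,y')$ and $H'=\nabla_x^2l(x,y')$. Lemma 5.1 gives

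$$\eta\|u'\|=O(1),\qquad\eta\|H'\|\le\tfrac14+O(\|v\|). \tag{6.2}$$

The optimality of $y'$ gives $c_i+\eta a_i^Tu'\ge0$ for $i\in I(x)$, with equality if $i\in E$ or $y_i'>0$. Hence $d=-\eta u'+2q(x)$ satisfies $a_i^Td\le-c_i$, with equality in the same cases.

Along the curve (5.3) we therefore have $y'\in Y(x(t))$ and $\|v(x(t))\|\le(1-t)\|v\|$ for small $t>0$. In particular, $x(t)\in\Omega$, and

$$\Psi(x(t))\le P(x(t),y')\le\Psi(x)+t\big[(u'+\eta H'u')^Td-\rho\|v\|^2\big]+o(t).$$

By (6.2), there is a constant $C$ such that the bracket is at most

$$-\tfrac34\eta\|u'\|^2+C\|u'\|\|v\|-\rho\|v\|^2\le-\tfrac12\eta\|u'\|^2-(\rho-C^2/\eta)\|v\|^2.$$

Take $K_2>C^2$. Local minimality forces $u'=0$ and $v=0$. Thus $x$ is a KKT point and $\Psi(x)=f(x)$.

Suppose that there are feasible points $\xi$ arbitrarily close to $x$ with $f(\xi)<f(x)$. Let $\zeta$ minimize $f(\cdot)+\|\cdot-\xi\|^2/(2\eta)$ over the feasible set. By regularity, some $y\in Y(\zeta)$ satisfies $\nabla_xl(\zeta,y)=(\xi-\zeta)/\eta$. Hence

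$$\Psi(\zeta)\le f(\zeta)+\frac{\|\zeta-\xi\|^2}{2\eta}\le f(\xi)<f(x)=\Psi(x). \tag{6.3}$$

On the other hand, $f(\zeta)\ge l(\zeta,y(x))\ge f(x)-\frac L2\|\zeta-x\|^2$. With (6.3), this gives $\|\zeta-\xi\|\le\frac12\|\zeta-x\|$, and so $\|\zeta-x\|\le2\|\xi-x\|$. Now (6.3) contradicts the local minimality of $x$. □

Regularity cannot be weakened to the Mangasarian–Fromovitz condition. Minimize $x_1^4-x_2$ subject to $x_2\le0$ and $x_2-x_1^2\le0$. That condition holds at the solution, which is the origin. For $x=(t,t^2)$ and $y=(1-b,b)$, we have $P(x,y)=-b(1-2\eta b)t^2+O(t^4)$. Taking $b>0$ small shows that the origin is not a local minimizer of $\Psi$ for any $\eta$ and $\rho$.

## 7. Sufficient Decrease in the Merit Function.

The following lemma is the basis of the convergence theory. Its threshold does not depend on how close $x$ is to the constraints omitted from the model.

LEMMA 7.1. *Assume $A_1$–$A_3$ and (2.5). There is $\eta_*\in(0,1)$ such that the following holds for $\eta\le\eta_*$. If $x\in\Omega$ and $x_+$ satisfies*

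$$\|x_+-x+\tau u(x)\|\le K_1\tau^2\|u(x)\|^2,\qquad y(x)\in Y(x_+), \tag{7.1}$$

*then $x_+\in\Omega$ and $\Psi(x_+)\le\Psi(x)-\frac\tau2\|u(x)\|^2$. In particular, this is true for $x_+=T(x,s^G)$.*

*Proof.* Write $y=y(x)$ and $u=u(x)$, and recall that both are bounded. By (7.1),

$$c(x_+)=c-\tau A^Tu+O(\tau^2\|u\|^2). \tag{7.2}$$

Split $v(x_+)=v'+w$, where $v'$ is supported in $I(x)$ and $w$ is supported outside $I(x)$. Thus $w\ge0$ contains the new violations.

By (2.2) and (7.2), $\|v'\|\le(1-\tau)\|v\|+O(\tau^2\|u\|^2)$. The convexity of the square then gives

$$\|v'\|^2\le(1-\tau)\|v\|^2+O(\tau^3\|u\|^2). \tag{7.3}$$

Since $c_i(x)<0$ outside $I(x)$, we have $\|w\|=O(\tau\|u\|)$. Hence $\|v(x_+)\|^2\le(1-\tau)\bar v^2+O(\tau^2)$, and $x_+\in\Omega$ for small $\eta$.

First keep the multiplier fixed. Put $u_+=\nabla_xl(x_+,y)$. Then

$$u_+=u+O(\tau\|u\|),\qquad l(x_+,y)=l(x,y)-\tau\|u\|^2+O(\tau^2\|u\|^2).$$

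Using (7.3) and $\rho\tau^3=\eta^2\tau$, we obtain

$$P(x_+,y)\le P(x,y)-\tau\|u\|^2+O(\eta\tau\|u\|^2)-\frac{\rho\tau}2\|v\|^2+\frac\rho2\|w\|^2. \tag{7.4}$$

The last term may be much larger than $\tau\|u\|^2$. We cancel it by giving multipliers to the newly violated constraints. For $t\ge0$, we have $y+tw\in Y(x_+)$ and

$$P(x_+,y+tw)-P(x_+,y)=t\|w\|^2+\eta t\,w^TA(x_+)^Tu_++\frac{\eta t^2}2\|A(x_+)w\|^2. \tag{7.5}$$

If $w_i>0$, then

$$w_i\le c_i(x_+)-c_i(x)=-\tau\,a_i(x_+)^Tu_++O(\tau^2\|u\|).$$

Multiply by $w_i/\tau$, sum over $i$, and use $\|w\|=O(\tau\|u\|)$. This gives

$$w^TA(x_+)^Tu_+\le-\frac{\|w\|^2}\tau+O(\tau^2\|u\|^2).$$

Choose $t=\eta^{-3}$, so that $\eta t/\tau=\rho=\eta^{-6}$. For small $\eta$, the right-hand side of (7.5) is at most

$$\big(\eta^{-3}-\eta^{-6}+O(\eta^{-5})\big)\|w\|^2+O(\eta^2\tau\|u\|^2)\le-\frac\rho2\|w\|^2+O(\eta^2\tau\|u\|^2).$$

Add this to (7.4). Using $\Psi(x_+)\le P(x_+,y+tw)$, Inequality (5.1), and $\rho\tau=\eta^{-2}$, we find

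$$\Psi(x_+)\le\Psi(x)-\tau\|u\|^2+O(\eta\tau\|u\|^2)-\Big(\frac1{2\eta^2}-\frac2{\eta\sigma^2}\Big)\|v\|^2.$$

This is the required decrease when $\eta$ is small.

Finally, let $x_+=T(x,s^G)$. For small $\eta$, Lemma 5.3 gives the first part of (7.1). Together with (2.2), it also gives $c_i(x_+)\ge(1-\tau)c_i(x)\ge0$ for every inequality with $y_i>0$. This is the second part. □

A function with this decrease property and a strict local minimizer at the solution must in general be discontinuous. Let $x_*$ be a regular solution of a problem without equalities, with $\nabla f(x_*)\ne0$. Let $M$ be any continuous function with a strict local minimizer at $x_*$. At strictly feasible points, the gradient step is $-\tau\nabla f(x)$. For each small $\tau>0$, as such points tend to $x_*$,

$$M(x-\tau\nabla f(x))-M(x)\to M(x_*-\tau\nabla f(x_*))-M(x_*)>0.$$

Thus no continuous exact penalty function, such as the $\ell_1$ function, can replace $\Psi$ in Lemma 7.1 near such a strict solution.

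## 8. Convergence Theory.

We begin with global convergence and complexity.

THEOREM 8.1. *Assume $A_1$–$A_3$. Algorithm 2.1 executes Step 4 at most $\lceil\log_2(1/\eta_*)\rceil$ times, and there is $K_3$, independent of $\varepsilon$ and of $x_0\in\Omega$, such that*

$$\sum_k\|u_k\|^2\le K_3.$$

*If $\varepsilon>0$, the algorithm stops after at most $K_3\varepsilon^{-2}$ iterations, with $y_k\in Y(x_k)$ and*

$$\|\nabla_xl(x_k,y_k)\|\le\varepsilon,\qquad\|v(x_k)\|+\sum_i|(y_k)_ic_i(x_k)|=O(\varepsilon).$$

*If $\varepsilon=0$, it either stops at a KKT point or generates a bounded sequence all of whose limit points are KKT points.*

*Proof.* By Lemma 7.1, Step 4 is not reached when $\eta\le\eta_*$. So $\eta$ takes its values in a fixed finite set. For each of these values, $\Psi$ is bounded on $\Omega$ by Lemma 5.1, and every accepted step reduces it by at least $\frac\tau4\|u_k\|^2$. Summation bounds the contribution of the accepted steps to $\sum_k\|u_k\|^2$. The other iterations are bounded in number, and $u$ is bounded. This gives $K_3$ and the iteration count.

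The estimates at termination follow from $\|v\|\le\|A\|\|u\|$ and the boundedness of $y_k$.

If the sequence is infinite, then $u_k\to0$ and $v(x_k)\to0$. Along a subsequence converging to a point $x_*$, the bounded vectors $y_k$ eventually lie in the closed cone $Y(x_*)$. Any of their limit points is a KKT multiplier for $x_*$. □

Since $\|\nabla_xl(x,\hat y(x))\|\le\|u(x)\|$, the final iterate also passes the stationarity test of [7] with tolerance $O(\varepsilon)$. The proof uses no property of the Newton step, so Step 2 may try any other point instead, such as a trust-region trial point.

For convex inequalities, the correction and the tests can be omitted. What remains is the method of [14], now with an objective that may be nonconvex.

COROLLARY 8.2. *Assume $A_1$ and $A_2$, and let every $g_i$ be convex. Suppose either that $A_3$ holds, or that $c$ is affine and $\bar v$ is sufficiently small. Then, for every sufficiently small fixed $\tau>0$ and every $x_0\in\Omega$, the iteration $x_{k+1}=x_k-\tau u(x_k)$ stays in $\Omega$ and satisfies $\sum_k\|u(x_k)\|^2<\infty$. It reaches $\|u(x_k)\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations.*

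*Proof.* Put $\eta=\tau^{1/4}$. For an inequality with $y_i(x)>0$, convexity and (2.2) give $c_i(x-\tau u)\ge(1-\tau)c_i(x)\ge0$. So (7.1) holds. Under $A_3$, the result follows by summing the inequality of Lemma 7.1.

Now let $c$ be affine. If the system $c_V=0$ is inconsistent, then $\inf\|c_V\|>0$. There are finitely many sets $V$. Hence, for small $\bar v$, the vector $q(x)$ exists for all $x\in\Omega$ and satisfies $\|q\|\le\|v\|/\sigma$ for some $\sigma>0$. It follows that

$$|\Delta^Tv|\le\|A\Delta\|\|v\|/\sigma\quad\text{for all }\Delta\text{ supported in } I(x).$$

The convex quadratic programs (1.3) and (2.1) are therefore bounded below and have solutions. The vector $u(x)$ is unique, and $y(x)$ may be any solution. In the proof of Lemma 5.1, the displayed inequality bounds $Ay(x)$, $u(x)$, and $y(x)^Tc(x)$. Inserted in the middle expression of (5.2), it gives (5.1).

The proof of Lemma 7.1 for a point satisfying (7.1) used the boundedness of $y(x)$ only to bound $\nabla_x^2l$, which now equals $\nabla^2f$. That proof therefore applies, and summation gives the result. □

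The last theorem shows that the signs of the constraints eventually reveal the strongly active ones.

THEOREM 8.3. *Assume $A_1$–$A_3$. Suppose that Algorithm 2.1, with $\varepsilon=0$, generates an infinite sequence with a limit point $x_*$ that satisfies the strong second-order condition. Then $x_k\to x_*$ Q-quadratically. For all large $k$, the Newton step is accepted and*

$$I_+\subseteq I(x_k)\subseteq I_*. \tag{8.1}$$

*Under strict complementarity, $W(x_k)=W(x_*)$ for all large $k$.*

*Proof.* By Theorem 8.1, $u_k\to0$, and we may assume that Step 4 is no longer executed. The parameters are then fixed, and the constants below may depend on them. The sequence $\Psi(x_k)$ is nonincreasing. By (5.1), it tends to $f(x_*)$ along a subsequence. Hence

$$\Psi(x_k)\ge f(x_*)\quad\text{for all large } k. \tag{8.2}$$

Consider a large $k$ for which $e=x_k-x_*$ is small. Put $V=I(x_k)\subseteq I_*$ and $\Delta=y_k-y_*$. Since

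$$A(x_k)\Delta=u_k-\nabla_xl(x_k,y_*),$$

regularity at $x_*$ shows that $\Delta$ is small. This proves (8.1) for such $k$.

In particular, $y_*\in Y(x_k)$. The optimality of $y_k$ then gives $\Delta^T(A^Tu_k-c)\le0$, that is,

$$\|A\Delta\|^2\le\Delta^T\big(v(x_k)-A^T\nabla_xl(x_k,y_*)\big).$$

Therefore $\Delta=O(\|e\|)$.

Consider the system $\nabla_xl(x,y)=0$, $c_V(x)=0$, with $y$ supported in $V$. It has the solution $(x_*,y_*)$. Its Jacobian there is nonsingular, by regularity, (8.1), and the strong second-order condition. There are finitely many sets $V$, so the following estimates are uniform.

First, the distance to the solution is bounded by a multiple of the residual. Thus

$$\|e\|=O(\|u_k\|+\|v(x_k)\|)=O(\|u_k\|). \tag{8.3}$$

Second, $s^N$ exists and is the primal part of the Newton step for this system at $(x_k,y_k)$. Hence $x_k+s^N-x_*=O(\|e\|^2)$.

By Lemma 5.3, the point $x^N=T(x_k,s^N)$ satisfies $x^N-x_*=O(\|e\|^2)$ and $c_V(x^N)\ge0$. Thus $x^N\in\Omega$ and $y_*\in Y(x^N)$. For small $e$, Estimate (8.3) gives

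$$\Psi(x^N)\le P(x^N,y_*)=f(x_*)+O(\|e\|^4)\le f(x_*)+\frac\tau4\|u_k\|^2. \tag{8.4}$$

Suppose that $x^N$ is rejected. Then the gradient step is accepted, and (8.2) gives

$$f(x_*)\le\Psi(x_{k+1})\le\Psi(x_k)-\frac\tau2\|u_k\|^2.$$

With (8.4), this shows that $x^N$ passes the test in Step 2, which is a contradiction.

Hence $x_{k+1}=x^N$ and $\|x_{k+1}-x_*\|=O(\|e\|^2)$. For small $e$, the new error is at most $\frac12\|e\|$, so the argument applies to every later iteration. □

## 9. Concluding Remarks.

At a nondegenerate solution, the merit function of [7] is exact only under the angle condition (4.1). When that condition fails, its infimum near the solution lies below the optimal value by an amount of order $1/\rho$, as for a plain quadratic penalty. The function (1.3) uses the same information and is exact under $A_1$–$A_3$. It also achieves an aim of [7]: the step size stays bounded away from zero, however close the iterates come to the omitted constraints.

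The algorithm must start in a bounded set $\Omega$ of regular points, so our theory does not cover the infeasible stationary points considered in [7]. The exponents in (2.5) were chosen to simplify the proof, and we make no claim about practical performance.
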